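# Affine and static routing in robust network design: a short proof by duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poss and Raack proved that if every commodity has at least two paths and all cycle-free affine routings serving a demand polytope $\mathcal D\subset\mathbb R^K_+$ are static, then $\mathcal D$ meets each coordinate hyperplane in a face of dimension $|K|-1$. Here a routing is identified with its coefficients, which matters only if $\mathcal D$ is not full-dimensional. We give a short, self-contained proof based on the inequalities describing $\mathcal D$. If one of these faces is too small, we send a multiple of the slack of a single inequality along one path and the rest of the demand along another. We also derive the necessary and sufficient condition that applies when routings are compared only by their values on $\mathcal D$.

**Keywords:** Robust network design; Affine routing; Static routing; Demand polytope; Theorem of the alternative.

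## 1 Introduction

In robust network design, capacities are installed before the traffic is known, and they must suffice for every demand vector in a polytope $\mathcal D$. Their cost depends on how freely the flow may react to the demand. Complete freedom leads to a hard problem, see Chekuri et al. [4]. At the other extreme, the *static routing* of Ben-Ameur and Kerivin [2] splits each commodity among its paths in fixed proportions.

Ben-Tal et al. [3] propose affine recourse for general two-stage robust programs, and Ouorou and Vial [7] bring it to network design. The resulting *affine routing* is compared with other schemes by Poss [8], and its formulations are studied by Al-Najjar et al. [1]. Leclère [6] characterizes when affine recourse matches unrestricted recourse for all affine right-hand sides.

Poss and Raack [9] ask when affine routing offers nothing beyond static routing. Their main theorem [9, Theorem 10] says that if all cycle-free affine routings are static, then every face $\{d\in\mathcal D: d^k=0\}$ has dimension $|K|-1$, where $K$ is the set of commodities and each commodity has at least two paths. Their proof, the only one we know, is a perturbation argument. It chooses an affine basis of the face and solves a linear system, treating the empty face separately. The solution defines circulations, which are added to an even split between two paths. Non-negativity is then secured by choosing a small step size and examining two classes of extreme points.

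This paper proves the same theorem without a perturbation. The slack of an inequality describing $\mathcal D$ is already affine and non-negative on $\mathcal D$, so it can be used directly as a path flow, provided it does not exceed the demand. One application of Gordan's theorem [5] supplies a suitably scaled slack. No basis, step size or extreme point is needed, and the empty face is not a special case.

The use of two paths is taken from [9]. Combining the inequalities of $\mathcal D$ with non-negative multipliers is the usual dualization technique of robust optimization, see [3] and [9, Section 3.1]. The geometry in the background is the classical relation between facets and valid inequalities [10, Chapter 8]. No result from these sources is used in our proofs.

Section 2 gives the definitions and two elementary lemmas. Section 3.1 proves the theorem. Section 3.2, which is not needed for that proof, treats the converse and routings compared by their values.

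## 2 Routings and demand polytopes

Let $G=(V,A)$ be a directed graph and $K$ a finite set of commodities, where $k\in K$ has source $s(k)$ and destination $t(k)$. Paths are directed and repeat no node, and $\chi(p)\in\{0,1\}^A$ is the incidence vector of a path $p$. As in [9], *we assume throughout that each commodity has at least two distinct paths from its source to its destination.*

A *demand polytope* is a non-empty polytope $\mathcal D\subset\mathbb R^K_+$. We write $\mathcal D^k_0:=\{d\in\mathcal D:d^k=0\}$ and set $\dim(\emptyset)=-1$. An *affine routing serving* $\mathcal D$ is given by vectors $f^{0k},y^{kh}\in\mathbb R^A$, for $k,h\in K$, such that

$$f^k(d):=f^{0k}+\sum_{h\in K}y^{kh}d^h \tag{1}$$

is a non-negative $s(k)$–$t(k)$ flow of value $d^k$ for all $d\in\mathcal D$ and $k\in K$. The routing is *static* if, for every $k$, we have $f^{0k}=0$, $y^{kh}=0$ for $h\ne k$, and $y^{kk}$ is a non-negative flow of value one. It is *cycle-free* if there are no $d\in\mathcal D$, $k\in K$ and circulation $g\neq0$ with $0\le g\le f^k(d)$. The support of such a circulation contains a directed cycle, so a routing is cycle-free whenever each commodity uses an acyclic set of arcs.

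*Remark 1.* Being static is a property of the coefficients in (1), as in the proof of [9, Theorem 10]. If $\mathcal D$ is full-dimensional, the values on $\mathcal D$ determine the coefficients. Otherwise the distinction matters, and the theorem has to be read in terms of coefficients. For instance, if $\mathcal D$ is a single positive vector, every routing takes the same value as a static one, although all $\mathcal D_0^k$ are empty. Proposition 4 covers the reading in terms of values.

The union of two arbitrary paths may contain a cycle, as $s\to a\to b\to t$ and $s\to b\to a\to t$ show. The construction in [9] therefore needs the following choice of paths, and so does ours.

**Lemma 1.** *Every commodity has two distinct paths $p_1,p_2$ whose union is acyclic.*

*Proof.* Take distinct paths $p_1$ and $q$, and let $u$ be the node where they first diverge. Follow $q$ from $u$ until it next meets $p_1$, say at $w$. Since $q$ repeats no node, $w$ comes after $u$ on $p_1$. Let $p_2$ be $p_1$ with its segment from $u$ to $w$ replaced by that of $q$. Then $p_1\cup p_2$ is a path with one forward detour, which is acyclic. □

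The second lemma is Gordan's theorem [5] for affine functions. We include the standard nearest-point proof.

**Lemma 2.** *Let $\ell_0\equiv1,\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^n$. Either they are all positive at some point, or some convex combination of them is identically zero.*

*Proof.* Write $\ell_i(z)=\langle c_i,(1,z)\rangle$, and let $w$ be the point of $\operatorname{conv}\{c_0,\dots,c_m\}$ nearest to the origin. If $w=0$, the second alternative holds. Otherwise $\langle c_i,w\rangle\ge\|w\|^2>0$ for all $i$. Taking $i=0$ shows that $w$ is a positive multiple of some $(1,z)$, and every $\ell_i$ is positive at $z$. □

## 3 Relation between affine and static routings

### 3.1 Routing a slack

**Theorem 3** (Poss and Raack [9, Theorem 10]). *Let $\mathcal D$ be a demand polytope. If all cycle-free affine routings serving $\mathcal D$ are static, then $\dim(\mathcal D^k_0)=|K|-1$ for all $k\in K$.*

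*Proof.* Suppose that $\dim(\mathcal D_0^k)<|K|-1$, and let $H:=\{d\in\mathbb R^K:d^k=0\}$. Describe $\mathcal D$ by affine inequalities $\ell_i(d)\ge0$, $i=0,\dots,m$, with $\ell_0\equiv1$. Let $I$ index those $\ell_i$ that are not scalar multiples of $d^k$ as functions on $\mathbb R^K$. The other $\ell_i$ vanish on $H$.

No point of $H$ has $\ell_i>0$ for all $i\in I$, since a neighborhood of that point in $H$ would lie in $\mathcal D_0^k$. By Lemma 2, some convex combination of these functions vanishes on $H$. That is,

$$\sum_{i\in I}\lambda_i\ell_i(d)=\mu\,d^k\qquad\text{for all } d\in\mathbb R^K, \tag{2}$$

for some $\mu\in\mathbb R$. Choose $j$ with $\lambda_j>0$ and put $\varphi:=\lambda_j\ell_j/\max\{\mu,1\}$. Every summand in (2) is non-negative on $\mathcal D$, so $0\le\varphi(d)\le d^k$ on $\mathcal D$.

With the paths of Lemma 1, route commodity $k$ by

$$f^k(d):=\varphi(d)\,\chi(p_1)+\bigl(d^k-\varphi(d)\bigr)\,\chi(p_2), \tag{3}$$

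and send every other commodity along one fixed path. This is a cycle-free affine routing serving $\mathcal D$. It is not static, because the flow of $k$ on an arc of $p_1\setminus p_2$ is $\varphi$, which is not a multiple of $d^k$. □

*Example 1.* Let $\mathcal D$ be the triangle with vertices $(0,1)$, $(1,0)$ and $(1,2)$. It is described by the non-negativity of

$$\ell_1=d^1+d^2-1,\qquad \ell_2=d^1-d^2+1,\qquad \ell_3=1-d^1 .$$

The face $\mathcal D_0^1$ is a single point, and (2) reads $\frac12\ell_1+\frac12\ell_2=d^1$. The routing (3) sends $\frac12\ell_1(d)$ units of the first commodity along $p_1$ and $\frac12\ell_2(d)$ units along $p_2$.

### 3.2 Routings compared by their values

Call an affine routing *static on* $\mathcal D$ if it agrees with some static routing at every $d\in\mathcal D$. For full-dimensional $\mathcal D$ this is the same as being static. In general, Theorem 3 yields the following characterization. The sufficiency argument is essentially that of [9, Proposition 9].

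**Proposition 4.** *Let $\mathcal D$ be a demand polytope. All cycle-free affine routings serving $\mathcal D$ are static on $\mathcal D$ if and only if $\dim(\mathcal D_0^k)\ge\dim(\mathcal D)-1$ for all $k\in K$.*

*Proof. Sufficiency.* Let $f$ be a cycle-free affine routing and fix $k$. For $d\in\mathcal D_0^k$, the flow $f^k(d)$ is a non-negative circulation and hence zero. If $\mathcal D_0^k=\mathcal D$, then $f^k(d)=d^k\chi(p)$ on $\mathcal D$ for any path $p$ of $k$. Otherwise choose $\bar d\in\mathcal D$ with $\bar d^k>0$. By the dimension condition, $\mathcal D_0^k\cup\{\bar d\}$ has the same affine hull as $\mathcal D$. The affine maps $f^k(d)$ and $d^kf^k(\bar d)/\bar d^k$ agree on this set, and therefore on $\mathcal D$.

*Necessity.* Let $n:=\dim(\mathcal D)$ and suppose that $\dim(\mathcal D_0^k)<n-1$. Then $n\ge1$ and $\mathcal D_0^k\neq\mathcal D$.

If $d^k$ equals a constant $c>0$ on $\mathcal D$, choose a coordinate $d^h$ that is not constant on $\mathcal D$, and let $M$ be its maximum. Use (3) with $\varphi(d)=c\,d^h/M$, sending the other commodities along fixed paths. The flow of $k$ then varies on $\mathcal D$, whereas a static flow would be constant.

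If $d^k$ is not constant on $\mathcal D$, extend it to a system of $n$ coordinates $(d^h)_{h\in J}$ on the affine hull of $\mathcal D$. The projection of $\mathcal D$ to $\mathbb R^J$ is a full-dimensional demand polytope whose face $d^k=0$ has dimension less than $|J|-1$. Theorem 3 gives a cycle-free affine routing of the commodities in $J$ that is not static, and hence not static on the projection. Sending the remaining commodities along fixed paths gives a cycle-free affine routing that is not static on $\mathcal D$. □

*Remark 2.* The converse in [9, Proposition 9] is stated for acyclic $G$, and [9] warns against extending it to other graphs. When cycle-freeness is required of every flow $f^k(d)$, as it is here, the proof above does not need acyclicity. The consequence for costs is a separate matter. If $G$ is acyclic, every routing is cycle-free, so the condition of Proposition 4 implies that affine and static routing have the same optimal capacity cost. We make no claim about costs for graphs with cycles.

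## 4 Concluding Remarks

The theorem of Poss and Raack follows from the single identity (2), one term of which is used as a path flow. The multipliers in (2) solve a system of $|K|+1$ linear equations in at most $m+1$ non-negative variables. Whenever a face is too small, one linear program therefore produces a non-static routing from the inequality description of $\mathcal D$.

The proof of Theorem 3 does not use boundedness, so it applies to every non-empty polyhedron in $\mathbb R^K_+$. It does need finitely many inequalities, and this is unavoidable. Let $\mathcal D$ be the unit disc centered at $(1,1)$. In a cycle-free affine routing, each arc flow of commodity $k$ is non-negative on the disc and vanishes where the disc touches the line $d^k=0$, so it is a multiple of $d^k$. All such routings are thus static, although each $\mathcal D_0^k$ is a single point.
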